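# Sensor Noise and a Parity Obstruction to Global Optimality in Nonconvex Video Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Sojoudi gave bounds on the size and occlusion time of a moving object under which nonnegative robust principal component analysis has a single local minimum. Their model is noise-free. We show that no tightening of these bounds extends the guarantee to a noisy camera, and that the obstruction depends on the parity of the number of frames. Consider a static scene with a small foreground, $m$ pixels, $n$ frames, and independent noise of small relative amplitude $\sigma$. If $n$ is even and $m\sigma^2$ exceeds a polynomial in $n$, then with high probability there are at least $2^{n-1}-2n$ spurious local minima. Both hypotheses are needed. For fixed odd $n$, the local minimum is unique with probability close to one at all high resolutions. For fixed even $n$, it is unique with probability tending to one when $m\to\infty$ and $m\sigma^2\to0$.

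## I. Introduction

A fixed camera sees nearly the same background in every frame, so moving objects can be found by splitting the video into a low-rank part and a sparse part. Convex methods do this with exact guarantees [2], at the price of one variable per pixel per frame. Fitting nonnegative rank-1 factors in the $l_1$ norm needs far fewer variables, but is NP-hard in general [4], [5].

Fattahi and Sojoudi [3] gave degree conditions under which this nonconvex problem has a benign landscape. Anderson and Sojoudi [1] translated them into criteria on videos: after preprocessing, the object should cover less than $1/49$ of each frame and hide each pixel for less than $1/49$ of the time. Josz and Lai [6] later characterized the unconstrained landscape for uncorrupted rank-1 data. Gong, Lai, and Ma [7] proved local optimality of the true factors in higher rank under random sparse corruption. All of these results require most entries to equal the low-rank matrix exactly, which fails under sensor noise.

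In this paper, we ask whether the guarantee survives weak independent noise. For an even number of frames, we show that it fails exponentially: each odd subset of frames produces its own local minimum, in which those frames are wrongly judged brighter than the rest. For an odd number of frames, we show that the local minimum remains unique with probability close to one. We also locate the onset of the failure at resolution $m\asymp\sigma^{-2}$. To our knowledge, these are the first results on the number of local minima of this problem under dense random noise.

Neither conclusion follows from general results on empirical risks. Smooth losses inherit a nondegenerate population landscape [8], but Wang, Díaz, and Jiang [9] showed that nonsmooth losses can develop sharp spurious minima near population saddles. Our minima have a different origin. They are already present in the expected loss once the background image is minimized out, and the barriers between them grow linearly in $m$. For two frames, they reflect the known fact that an $l_1$ best-fit hyperplane is one of the coordinatewise regressions [10]. Their bias is an incidental-parameter effect in the sense of Neyman and Scott [11].

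Section II states the model. Section III eliminates the background image, and Section IV estimates the slope of the resulting loss. Sections V and VI prove the lower bound and its converses. Section VII gives a video that meets the criteria of [1] and fails under noise, and Section VIII concludes.

## II. Problem Statement

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the entrywise $l_1$ norm, $1_n$ for the all-ones vector, and $1_J$ for the indicator of a set $J$. A video with $m\ge2$ pixels and $n\ge2$ frames is a matrix $X\in\mathbb R^{m\times n}$ with rows $X_i$. The problem studied in [1] is

$$\min_{u\in\mathbb R^m_+,\ v\in\mathbb R^n_+} f(u,v)=\|X-uv^\top\|_1+\lambda\,|u^\top u-v^\top v|, \tag{1}$$

where $\lambda>0$ is arbitrary. A local minimum is *spurious* if it is not global. The landscape is *benign* if there is exactly one local minimum.

The criteria of [1] concern two bipartite graphs on pixels and frames, whose edges are the background entries and the foreground entries, respectively. The background graph must be connected, and

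$$\delta_B>48\,\nu^{-2}\kappa^4\Delta_F. \tag{2}$$

Here $\delta_B$ is the minimum background degree, $\Delta_F$ is the maximum foreground degree, $\kappa$ is the ratio of the largest to the smallest entry of the true factors, and $\nu\in(0,1]$ is the data parameter called $c$ in [1].

We keep the static background of [1] and add noise.

**Assumption 1.** Fix $\rho\ge1$ and a probability density $p\in C^2(\mathbb R)$ vanishing outside $[-1,1]$. The background is any $u^*\in[1,\rho]^m$. Moving objects visit a set $R$ of at most $\alpha m$ pixels, whose rows are arbitrary fixed vectors in $[1/2,2\rho]^n$. The other pixels are called *clear*, and satisfy

$$X_{ij}=u_i^*+\sigma Z_{ij},$$

where the $Z_{ij}$ are independent with density $p$. We take $0<\sigma\le n^{-c_0}$ and $0\le\alpha\le n^{-c_0}$ for a sufficiently large $c_0=c_0(p,\rho)$.

The noise is bounded because pixel values lie in a bounded positive interval. Independent noise on the rows in $R$ is covered by conditioning. We write $a\lesssim b$ or $a=O(b)$ when $|a|\le n^cb$ for some $c$ depending only on $p$ and $\rho$. These exponents never depend on $c_0$.

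**Example 1.** Consider a flat background of brightness $100$, recorded as

$$X=\begin{bmatrix}101&99\\98&102\end{bmatrix}.$$

For $v=(1,t)$ with $t\le1$, minimizing the $l_1$ loss over $u$ leaves $|101t-99|+|98t-102|$. For $v=(t,1)$, it leaves $|101-99t|+|98-102t|$. These have strict minima $600/101$ and $600/102$, both at some $t<1$. The first is spurious, and the true illumination $t=1$ lies on the ridge between them.

We address the following question: *When does random noise create such ridges, and when does (1) remain benign?*

## III. Reduction to Medians

Let $V=1_n^\perp$. The $l_1$ loss is invariant under $(u,v)\mapsto(tu,v/t)$, so we represent a positive $v$ by its multiple $v=1_n+b$ with $b\in V$. We first confine all local minima to a small ball, using a descent argument in the spirit of [3].

**Proposition 1** (Localization). *The function $f$ attains its minimum. Its local minima are exactly the positive local minima of $L(u,v)=\|X-uv^\top\|_1$ with $\|u\|=\|v\|$. Each has*

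$$b\in\mathcal B:=\{b\in V:\|b\|<n^{c_1}\sigma\},$$

*where $c_1>0$ depends only on $\rho$.*

*Proof.* On a sublevel set of $f$, both $\|u\|\|v\|$ and $|\|u\|^2-\|v\|^2|$ are bounded, so the minimum is attained. Rescaling strictly improves any point with $\|u\|\ne\|v\|$, and the origin is not a local minimum because $X>0$. Rebalancing nonzero factors is continuous, so the local minima of $f$ are the balanced local minima of $L$. They are positive, since raising a zero coordinate lowers $L$.

Scale such a point temporarily so that $\max_jv_j=1$. By optimality in each coordinate, every row and column has an entry with $u_iv_j\ge X_{ij}\ge1/2$. In each row, the frames with $u_iv_j\le X_{ij}$ carry at least half of $\|v\|_1$, so one of them has $v_j\ge1/(2n)$. Hence $1/2\le u_i\le4n\rho$ and $v_j\ge1/(8n\rho)$. In particular, $1/W\le u_iv_j\le W$ with $W=16n\rho$.

Let $\theta=-\log\min_jv_j$. Put $a_i=\log(u_i/u_i^*)$ for clear pixels, $a_i=0$ on $R$, and $\epsilon_{ij}=a_i+\log v_j$. We bound the right derivative of $L$ at $t=0$ along the path $(u_ie^{-ta_i},v_j^{1-t})$.

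A clear entry with $|\epsilon_{ij}|>2\sigma$ has a residual $u_iv_j-X_{ij}$ of the same sign as $\epsilon_{ij}$, so it contributes at most $-|\epsilon_{ij}|/W$. Any other clear entry contributes at most $2\sigma W\le4\sigma W-|\epsilon_{ij}|/W$. An entry in a row of $R$ contributes at most $W\theta$. Since $\sum_j|\epsilon_{ij}|\ge\theta$,

$$0\le4mn\sigma W-(1-\alpha)m\theta/W+\alpha mnW\theta .$$

For $\alpha\le1/(4nW^2)$ this gives $\theta\le8nW^2\sigma$, and the claim follows. ∎

We take $c_0$ large enough that $\|b\|_1<1/2$ on $\mathcal B$, and define the Lipschitz functions

$$g_i(b)=\min_{t\ge0}\|X_i-t(1_n+b)\|_1,\qquad g=\sum_ig_i .$$

**Definition 1** (Chambers and types). Let $\mathcal S\subset V$ consist of the vectors with $\lfloor n/2\rfloor$ entries $+1$, equally many entries $-1$, and one entry $0$ if $n$ is odd.

1. For even $n$, a *chamber* is a connected component of $V\setminus\bigcup_{s\in\mathcal S}s^\perp$. For odd $n$, the only chamber is $V$.
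2. A pair $(s,k)\in\mathcal S\times\{1,\dots,n\}$ is *admissible* for a chamber $\mathcal C$ if $s_k=0$ (odd $n$), or if $s_k\langle s,b\rangle>0$ on $\mathcal C$ (even $n$).
3. The *order* of pixel $i$ at $b\in\mathcal B$ lists the frames by increasing $X_{ij}/v_j$, with ties broken by index. The vector $s_i(b)\in\mathcal S$ is $+1$ on the first $\lfloor n/2\rfloor$ frames and $-1$ on the last $\lfloor n/2\rfloor$.
4. Given $\mathcal C$, exactly one of the one or two middle frames makes the pair admissible. We call it $k_i(b)$, and call $(s_i(b),k_i(b))$ the *type* of the pixel.

Types relative to $\mathcal C$ are defined on all of $\mathcal B$, including $b=0$. Set $\phi_{s,k}(b)=\langle s,b\rangle/(1+b_k)$.

**Proposition 2** (Median formula). *For $b\in\mathcal B\cap\mathcal C$,*

$$g_i(b)=\max_{(s,k)\text{ admissible}}\big\{X_{ik}\phi_{s,k}(b)-\langle s,X_i\rangle\big\}. \tag{3}$$

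*The type $(s,k)$ of the pixel attains the maximum, and $u_i=X_{ik}/v_k$ is the unique minimizer defining $g_i(b)$. The local minima of $f$ with $b\in\mathcal C$ correspond bijectively, with equal values, to the local minima of $g$ in $\mathcal B\cap\mathcal C$.*

*Proof.* For an admissible pair, let $\Lambda_i=s-\phi_{s,k}(b)e_k$. Then $\langle\Lambda_i,v\rangle=0$. Admissibility and $|\phi_{s,k}(b)|<1$ give $|\Lambda_{ik}|<1$. Thus, for every $t$,

$$\|tv-X_i\|_1\ge\langle\Lambda_i,tv-X_i\rangle=X_{ik}\phi_{s,k}(b)-\langle s,X_i\rangle .$$

For the type of the pixel, equality holds at $t=X_{ik}/v_k$. It holds nowhere else because $|\Lambda_{ik}|<1$. Being unique and bounded, the minimizer is continuous in $b$. Proposition 1 now gives the correspondence. ∎

This is where parity enters. With an even number of frames, a pixel jumps between its lower and upper median as $b$ crosses the hyperplane $s_i^\perp$. The same finitely many hyperplanes serve all pixels, so these jumps do not average out.

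## IV. Slope of the Noisy Landscape

The main term in the slope of $g$ is

$$\Gamma(b)=\sum_{i\notin R}u_i^*s_i(b).$$

We study its mean $\bar\Gamma(b)$ and then its fluctuations. The order of a clear pixel is the order of the numbers

$$\zeta_{ij}(b)=\frac{X_{ij}/v_j-u_i^*}{\sigma}=\frac{Z_{ij}-u_i^*b_j/\sigma}{v_j}.$$

**Proposition 3** (Mean). *We have $\bar\Gamma(0)=0$. There is a number $H$ with $m/\sigma\lesssim H\lesssim m/\sigma$ such that, for $b,b'\in\mathcal B$,*

$$\|\bar\Gamma(b)-\bar\Gamma(b')-H(b-b')\|\lesssim H\Big(\sigma+\frac{\|b\|+\|b'\|}{\sigma}\Big)\|b-b'\|, \tag{4}$$

$$\min\{\|b\|/\sigma,1\}\lesssim\|\bar\Gamma(b)\|/m+\sigma. \tag{5}$$

*Proof.* Let $s(\zeta)\in\mathcal S$ be the sign vector given by the order of $\zeta\in\mathbb R^n$. Then $\mathbb Es_i(b)=\Psi(u_i^*b/\sigma,v)$, where

$$\Psi(\beta,v)=\int s(\zeta)\prod_jv_j\,p(v_j\zeta_j+\beta_j)\,d\zeta .$$

Differentiating under the integral shows that the first and second derivatives of $\Psi$ are $O(1)$ for $\|\beta\|\le\rho n^{c_1}$ and $v\in[1/2,2]^n$. By symmetry, $\Psi(0,1_n)=0$. The Jacobian in $\beta$ at this point commutes with permutations and maps into $V$, so it is $h$ times the projection onto $V$ for some $h$.

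Let $\zeta^-$ and $\zeta^+$ be the lower and upper medians of $n-1$ independent samples from $p$. Conditioning on all coordinates but the first gives

$$h(1-1/n)=\mathbb E\,[p(\zeta^-)+p(\zeta^+)].$$

A single sample $Z$ has $\mathbb E[1/p(Z)]\le2$, so $\mathbb E[1/p(\zeta^\pm)]\le2n$. Jensen's inequality gives $h\ge1/n$. The chain rule now yields (4) with $H=(h/\sigma)\sum_{i\notin R}(u_i^*)^2$.

For a unit vector $e\in V$, let $\psi(t)=\langle\Psi(te,1_n),e\rangle$. The vector $s(\zeta)$ minimizes $\langle s,\zeta\rangle$ over $\mathcal S$. Comparing the minimizers at $\zeta-te$ and $\zeta-t'e$ shows that $\psi$ is nondecreasing. Since $\psi(t)=ht+O(t^2)$ on $[0,1]$, we get $\psi(t)\gtrsim\min\{t,1\}$ for $t\ge0$. Taking $e=b/\|b\|$ and using $\Psi(\beta,v)=\Psi(\beta,1_n)+O(\sigma)$ proves (5). ∎

For even $n$, let $D$ be $m-|R|$ times half the expected gap between the two middle values of $n$ samples from $p$. This gap is below $t$ with probability $O(t)$, so $m\lesssim D\le m$. For $s$ uniform on $\mathcal S$ and any $b\in\mathcal C$, put

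$$z_{\mathcal C}=\mathbb E\,[\,s\operatorname{sign}\langle s,b\rangle\,].$$

For odd $n$, put $D=0$ and $z_{\mathcal C}=0$. Let $M(b,b')$ count the clear pixels whose orders at $b$ and $b'$ differ, and let $\omega=\sqrt{(\log m)/m}$.

**Proposition 4** (Concentration). *With probability at least $1-1/m$, the following hold for all $b,b'\in\mathcal B$ and all chambers $\mathcal C$. At most $n^2$ clear pixels have a tie at $b$, and with $q=m\|b-b'\|/\sigma$,*

$$M(b,b')\lesssim q+\log m, \tag{6}$$

$$\|(\Gamma-\bar\Gamma)(b)-(\Gamma-\bar\Gamma)(b')\|\lesssim\sqrt{q\log m}+\log m, \tag{7}$$

$$\|\Gamma(0)\|+\Big\|\sum_{i\notin R}Z_{i,k_i(0)}s_i(0)+Dz_{\mathcal C}\Big\|\lesssim m\omega. \tag{8}$$

*Proof.* Almost surely, for each pair $j\ne l$, the ratios $X_{ij}/X_{il}$ of clear pixels are distinct. This bounds the number of ties.

Call a clear pixel *$t$-fragile* at $b$ if two of its values $\zeta_{ij}(b)$ are within $t$ of each other. These values are independent with bounded densities, so this has probability $O(t)$. Each $\zeta_{ij}$ is $(8\rho/\sigma)$-Lipschitz. Hence a pixel counted by $M(b,b')$ is $(16\rho\|b-b'\|/\sigma)$-fragile at $b$.

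Take a $(\sigma/m)$-net of $\mathcal B$ whose size has logarithm $O(\log m)$. For fixed $b,b'$, the summands in $M(b,b')$ and in $\Gamma(b)-\Gamma(b')$ are independent, bounded, and nonzero with probability $O(q/m)$. Bernstein's inequality and a union bound give (6) and (7) for all pairs of net points. They also show that only $O(\log m)$ pixels are $(16\rho/m)$-fragile at any net point. Rounding to the net therefore changes $O(\log m)$ orders, and it changes $\bar\Gamma$ by $O(1)$ by (4). This extends (6) and (7) to $\mathcal B$.

At $b=0$, the order of a clear pixel is uniform and independent of its sorted noise values. For even $n$, the value $Z_{i,k_i(0)}$ is the lower median when $\langle s_i(0),\cdot\rangle>0$ on $\mathcal C$, and the upper median otherwise. The sum in (8) therefore has mean $-Dz_{\mathcal C}$. For odd $n$ its mean is zero. There are at most $2^{n^2}$ chambers, so Hoeffding's inequality and a union bound give (8). ∎

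We call $w=\Lambda^\top u$ a *slope at $b$* if $\Lambda\in[-1,1]^{m\times n}$, $\Lambda v=0$, and $\Lambda_{ij}=\operatorname{sign}(u_iv_j-X_{ij})$ whenever this residual is nonzero. By Clarke's first-order condition [13] (see also [6, Eq. (9)]), zero is a slope at every local minimum of $f$. At a point of a chamber where no pixel has a tie, differentiating (3) shows that $\nabla g$ is the projection of a slope onto $V$.

**Proposition 5** (Slope expansion). *On the event of Proposition 4, every slope $w$ at $b\in\mathcal B$ satisfies*

$$w=\Gamma(b)+O\big((\alpha+\sigma)m+1\big). \tag{9}$$

*If $b$ lies in a chamber $\mathcal C$, then*

$$w=\Gamma(b)-\sigma Dz_{\mathcal C}+O\big(m\|b\|+\alpha m+\sigma m\omega+\log m\big). \tag{10}$$

*Proof.* The condition $\Lambda v=0$ makes $u_i$ a $v$-weighted median of the ratios $X_{ij}/v_j$. Pixels in $R$ and tied pixels therefore contribute $O(\alpha m+1)$.

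Consider any other pixel. Any $\lfloor n/2\rfloor+1$ frames carry more than half of $\|v\|_1$, so $u_i$ lies between the lower and upper medians of the ratios. Thus $\Lambda_i$ agrees with $s_i(b)$ except in at most one frame, and $\langle\Lambda_i,v\rangle=0$ gives $\Lambda_i=s_i(b)+O(\|b\|)$. Since $u_i=u_i^*+O(\sigma)$, we obtain (9).

In a chamber, Proposition 2 gives $u_i=u_i^*+\sigma Z_{i,k_i(b)}+O(\|b\|)$. Hence

$$w=\Gamma(b)+\sigma\sum_{i\notin R}Z_{i,k_i(b)}s_i(b)+O(m\|b\|+\alpha m+1).$$

Replacing the types at $b$ by the types at $0$ in the sum costs $O(\sigma M(b,0))$. Now apply (6) and (8). ∎

The slope in a chamber is thus approximately $Hb-\sigma Dz_{\mathcal C}$. We expect a local minimum in each chamber that contains its own vector $z_{\mathcal C}$.

## V. Conditions for Spurious Local Minima

The entries of $z_{\mathcal C}$ are the analogues on $\mathcal S$ of the Chow parameters of a threshold function. On the Boolean cube, threshold functions defined by their own Chow parameters, majority among them, were studied by Weinberger and Shayevitz [12]. Our first main result uses majorities over subsets of frames.

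**Theorem 1** (Even number of frames). *There is $c=c(p,\rho)$ with the following property. Let Assumption 1 hold with $n$ even, $\sigma\le n^{-c}$, and $\alpha\le n^{-c}\sigma$. With probability at least*

$$1-\frac{n^c}{m\sigma^2},$$

*problem (1) has at least $2^{n-1}$ local minima. At least $2^{n-1}-2n$ of them have values exceeding the global minimum by $n^{-c}m\sigma^3$ or more.*

*Proof.* We may assume $m\sigma^2\ge n^c$. The exponents hidden in $\lesssim$ do not depend on $c$, which is chosen last. We proceed in four steps.

*1) Chambers.* For a set $J$ of frames with $|J|$ odd, let $a_J=1_J-(|J|/n)1_n$. Then $\|a_J\|^2=|J|(n-|J|)/n\le n/4$. For every $s\in\mathcal S$, the number

$$Y_J=\langle s,a_J\rangle=\sum_{j\in J}s_j$$

is odd. Hence $a_J$ lies in a chamber $\mathcal C_J$. The vector $z_J=z_{\mathcal C_J}\in V$ is invariant under permutations preserving $J$, so it is a multiple of $a_J$. Taking the inner product with $a_J$, for $s$ uniform on $\mathcal S$, gives

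$$z_J=\frac{\mathbb E|Y_J|}{\|a_J\|^2}\,a_J .$$

Thus $z_J\in\mathcal C_J$, and $|\langle s,z_J\rangle|\ge4/n$ for all $s\in\mathcal S$. The positive entries of $z_J$ identify $J$, so these $2^{n-1}$ chambers are distinct.

Put $\tau=\sigma D/H$, so that $\sigma^2\lesssim\tau\lesssim\sigma^2$. Let $K_J$ be the closed ball in $V$ with center $\tau z_J$ and radius $\tau/n^2$. Since $\|s\|=\sqrt n$, this ball lies in $\mathcal C_J$. It also lies in $\{\|b\|\le2\tau\sqrt n\}$, which is contained in $\mathcal B$ for large $c$.

*2) Slopes.* Since $\mathbb E\|\Gamma(0)\|^2\le\rho^2nm$, we have $\|\Gamma(0)\|\le n^{-c/4}m\sigma$ except with probability $\rho^2n^{1+c/2}/(m\sigma^2)$. Intersect this event with that of Proposition 4. For large $c$, the intersection has the stated probability.

By (4), (7), and (10), every slope at $b\in\mathcal C_J$ with $\|b\|\le2\tau\sqrt n$ satisfies

$$\|w-H(b-\tau z_J)\|\lesssim\|\Gamma(0)\|+m\sigma^2+\alpha m+\sqrt{m\sigma\log m}+\log m .$$

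We have $m\sigma\ge\sqrt m$ and $m\ge n^c$, so $(\log m)/(m\sigma)\le2n^{-c/4}$. The right side is therefore $O(n^{-c/8}m\sigma)$. Since $H\tau=\sigma D\gtrsim m\sigma$, taking $c$ large gives

$$\|w-H(b-\tau z_J)\|\le n^{-10}H\tau .$$

*3) Local minima.* Integrate along the segment from $0$ to $b\in K_J$. Apart from its initial point, this segment lies in $\mathcal C_J$. Ties occur on finitely many hyperplanes, so for almost every $b$ they occur at only finitely many points of the segment. We obtain

$$\Big|g(b)-g(0)-\frac H2\|b-\tau z_J\|^2+\frac{H\tau^2}2\|z_J\|^2\Big|\le2n^{-19/2}H\tau^2, \tag{11}$$

and continuity extends this to all of $K_J$. Hence $g$ on the boundary of $K_J$ exceeds its value at the center by at least $H\tau^2/(4n^4)$. Each $K_J$ thus contains an interior minimum of $g$, which gives a local minimum of $f$ by Proposition 2.

*4) Values.* Since $\mathbb Es_js_l=-1/(n-1)$ for $j\ne l$, we have $\mathbb EY_J^2=\frac n{n-1}\|a_J\|^2$. Therefore

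$$\|z_J\|^2=\frac n{n-1}-\frac{\operatorname{Var}|Y_J|}{\|a_J\|^2}.$$

The variance vanishes when $|J|=1$. Suppose $3\le|J|\le n-3$, so that $n\ge6$ and $\mathbb EY_J^2\ge9/5$. The variable $Y_J$ is an affine image of a hypergeometric variable. It is symmetric and unimodal on at most $n$ odd values, so $\mathbb P(|Y_J|=1)\ge1/n$.

If $\mathbb E|Y_J|\le6/5$, then $\operatorname{Var}|Y_J|\ge9/25$. Otherwise, the event $|Y_J|=1$ gives $\operatorname{Var}|Y_J|\ge1/(25n)$. In both cases,

$$\|z_{\{1\}}\|^2-\|z_J\|^2\ge\frac4{25n^2}.$$

By (11), the minimum in $K_J$ exceeds the minimum in $K_{\{1\}}$ by at least $H\tau^2/(25n^2)\gtrsim m\sigma^3$. This covers all but at most $2n$ of the odd sets. ∎

Theorem 1 allows an empty foreground, so making objects smaller or faster cannot remove these minima. It also applies with $m$ polynomial in $n$.

*Remark 1 (Size of the effect).* For fixed $n$ and $\sigma$, the minima above stay at distance of order $\sigma^2$ from the true illumination as $m\to\infty$. The theorem rules out uniqueness and exact global optimality. It does not rule out approximate recovery, which Proposition 1 guarantees for the illumination at every local minimum.

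## VI. Conditions for Uniqueness

We now show that the parity and resolution hypotheses are both needed. Concentration alone cannot do this, because it leaves room for several minima very close together. Instead, we count minima on average over a linear perturbation. The argument adapts the contact-set method of Alexandrov, Bakelman, and Pucci.

We use the area formula [14]: if $T:\mathbb R^d\to\mathbb R^d$ is Lipschitz and $\Theta$ is measurable, then $\int\#(\Theta\cap T^{-1}(\eta))\,d\eta=\int_\Theta|\det\nabla T|$.

**Proposition 6** (Counting under a tilt). *Let $\mu>0$, and let $G:\mathbb R^d\to\mathbb R$ be such that $G+\frac\mu2\|\cdot\|^2$ is convex. Let $N(\eta)$ count the local minima of $G+\langle\eta,\cdot\rangle$ in an open set $\mathcal O$. Suppose that, as $\eta$ ranges over an axis-parallel cube $Q$ of side $\ell$, all these minima lie in a set of diameter at most $r$. Then*

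$$\int_QN(\eta)\,d\eta\le(\ell+2\mu r)^d .$$

*Proof.* Let $E(x)=\min_y\{G(y)+\mu\|y-x\|^2\}$ be the Moreau envelope. By strong convexity, the minimizer $P(x)$ is unique and Lipschitz, and $\nabla E(x)=2\mu(x-P(x))$. Also, $E-\mu\|\cdot\|^2$ is a minimum of affine functions, hence concave.

For a local minimum $y\in\mathcal O$ with tilt $\eta\in Q$, put $x=y-\eta/(2\mu)$. Up to a constant,

$$G(z)+\mu\|z-x\|^2=G(z)+\langle\eta,z\rangle+\mu\|z-y\|^2 .$$

This convex function has a local minimum at $y$, so $P(x)=y$ and $\nabla E(x)=-\eta$. For $x'$ near $x$, the point $y'=P(x')$ is near $y$, and

$$\begin{aligned}E(x')+\langle\eta,x'\rangle&=G(y')+\langle\eta,y'\rangle+\mu\|x'-y'\|^2+\langle\eta,x'-y'\rangle\\&\ge G(y)+\langle\eta,y\rangle-\|\eta\|^2/(4\mu),\end{aligned}$$

with equality at $x'=x$. Thus $x$ is a local minimum of $E+\langle\eta,\cdot\rangle$.

Let $\Theta$ be the set of all such $x$. It is a countable union of compact sets, and it lies in a cube of side $r+\ell/(2\mu)$. Almost everywhere on $\Theta$ we have $0\preceq\nabla^2E\preceq2\mu I$. The area formula for $-\nabla E$ gives $\int_QN\le(2\mu)^d\operatorname{vol}\Theta\le(\ell+2\mu r)^d$. ∎

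The noise itself will supply the tilt. To show this, we use Prokhorov's theorem [15]: standardized sums of independent, identically distributed variables with a density and finite variance converge to the normal law in total variation.

**Theorem 2** (Uniqueness). *Fix $n$, $p$, and $\rho$. There are $\varepsilon_0,C>0$ such that the following hold for any sequence of videos satisfying Assumption 1 with $\sigma,\alpha\le\varepsilon_0$ and $m\to\infty$.*

*(i) If $n$ is odd, then (1) is benign with probability at least $1-C\alpha\sigma-o(1)$.*

*(ii) If $n$ is even, $\alpha\le\sigma$, and $m\sigma^2\to0$, then (1) is benign with probability $1-o(1)$.*

*Proof.* Here $C$ may depend on $n$, $p$, and $\rho$, and may change from line to line. Let $d=n-1$. Pathwise estimates are made on the event of Proposition 4. We proceed in five steps.

*1) Location of the minima.* By (7) and (8), $\|\Gamma-\bar\Gamma\|\le Cm\omega$ on $\mathcal B$. Zero is a slope at a local minimum, so (5) and (9) give $\|b\|\le C\sigma(\alpha+\sigma+\omega)$ there. Then (4) gives $\|\bar\Gamma(b)\|\ge H\|b\|/2$.

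In case (i), (10) gives $\|\bar\Gamma(b)\|\le Cm(\|b\|+\alpha+\omega)$, and the first term can be absorbed because $H\ge m/(C\sigma)$. In case (ii), $\sigma=o(\omega)$. In both cases, every local minimum satisfies

$$\|b\|<r_0:=C\sigma(\alpha+\omega).$$

In case (ii), (4), (7), and (9) further give $Hb=-\Gamma(0)+o(\sqrt m)$ at every local minimum. For each $s\in\mathcal S$, the variable $\langle s,\Gamma(0)\rangle$ is a sum of bounded independent centered terms with total variance at least $m/C$. By the central limit theorem, it exceeds this error in magnitude with probability $1-o(1)$.

Consequently, with probability $1-o(1)$, the vector $-\Gamma(0)$ lies in a chamber that contains every local minimum. The same is trivially true in case (i). Fix a chamber $\mathcal C$, and let $\mathcal E$ be the event $-\Gamma(0)\in\mathcal C$.

*2) A tilt hidden in the data.* The set $\mathcal S$ spans $V$. Choose admissible pairs $(s^t,k^t)$, $1\le t\le d$, whose sign vectors form a basis. By the inverse function theorem, $y_t=\phi_{s^t,k^t}(b)$ defines smooth coordinates near $0$. They range over a fixed ball $\mathcal Y$, chosen so that the coordinate change and its inverse have bounded first and second derivatives. Let $\mathcal O\subset\mathcal Y$ be the image of $\mathcal C\cap\{\|b\|<r_0\}$. We regard $g$ as a function of $y$.

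Choose $\gamma>0$ so that $n$ samples from $p$ are pairwise at least $\gamma$ apart with probability at least $1/2$. Let $I_t$ be the set of clear pixels whose noise values are so separated and whose type at $0$ is $(s^t,k^t)$. With probability $1-o(1)$, each $|I_t|\ge m/C$. Since $r_0/\sigma$ is small, these pixels keep their order throughout $\{\|b\|<r_0\}$. By (3), on $\mathcal O$,

$$g(y)=g_0(y)+\langle\xi,y\rangle+\text{constant},\qquad\xi_t=\sum_{i\in I_t}(u_i^*+\sigma Z_{i,k^t}),$$

where $g_0$ collects the remaining pixels.

Let $\mathcal F$ be the information consisting of the sets $I_t$ and all rows outside them. It determines $g_0$, $\Gamma(0)$, and $\mathcal E$. Given $\mathcal F$, the noise terms in $\xi$ are independent, and those in $\xi_t$ have a common density that does not depend on $m$ or $\sigma$.

Put $\ell=\sigma m^{1/4}$, and let $U$ be uniform on $[0,\ell]^d$ and independent of the video. Since $\ell=o(\sigma\sqrt m)$, Prokhorov's theorem shows that replacing $\xi$ by $\xi+U$ changes its joint law with $\mathcal F$ by $o(1)$ in total variation.

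*3) Curvature.* By (3), $g$ is on $\mathcal O$ the maximum of finitely many smooth functions on $\mathcal Y$. Each is obtained by freezing all types at some $b'\in\mathcal C$ with $\|b'\|<r_0$. Their Hessians have norm at most $Cm$, and we take $\mu=Cm$ in case (ii).

In case (i), we improve this bound. By (6), each frozen function differs, apart from a constant, in at most $Cm(\alpha+\omega)$ terms from

$$\sum_{(s,k)}W_{s,k}\phi_{s,k}=\frac12\sum_{(s,k)}(W_{s,k}-W_{-s,k})\phi_{s,k}.$$

Here $W_{s,k}$ is the sum of $X_{ik}$ over clear pixels of type $(s,k)$ at $0$. The order is uniform and independent of the median, so $\mathbb EW_{s,k}=\mathbb EW_{-s,k}$. By Hoeffding's inequality, all the differences are at most $Cm\omega$ in magnitude with probability $1-o(1)$. We may therefore take $\mu=Cm(\alpha+\omega)$.

In both cases, $g+\frac\mu2\|y\|^2$ agrees on $\mathcal O$ with a Lipschitz convex function on $\mathcal Y$, which extends to a convex function on $\mathbb R^d$.

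*4) Stability under tilting.* Let $y,y'\in\mathcal O$ be local minima of $g+\langle\eta,\cdot\rangle$ and $g+\langle\eta',\cdot\rangle$, where $\eta,\eta'\in[0,\ell]^d$. Let $b,b'$ be the corresponding points, $\delta=\|b-b'\|$, and $q=m\delta/\sigma$.

By (3), each $g_i+C\|y\|^2$ extends convexly from $\mathcal O$ to $\mathcal Y$. The sum rule gives subgradients $\chi_i$ of $g_i$ at $y$ and $\chi_i'$ at $y'$ whose sums are $-\eta$ and $-\eta'$. Convexity gives

$$\langle\chi_i-\chi_i',y-y'\rangle\ge-C\delta^2 .$$

For a clear pixel with no tie at $b$ or $b'$, these subgradients are the gradients of the active terms in (3). Taylor's formula, $X_{ik}=u_i^*+O(\sigma)$, and $\phi_{s,k}(b)-\phi_{s,k}(b')=\langle s,b-b'\rangle+O(\sigma\delta)$ then give

$$\langle\chi_i-\chi_i',y-y'\rangle\ge u_i^*\langle s_i(b)-s_i(b'),b-b'\rangle-C\sigma\delta .$$

Use the second bound for untied clear pixels whose order changes, and the first for all other pixels. At most $2n^2$ clear pixels are tied, so summing yields

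$$C\ell\delta\ge\langle\Gamma(b)-\Gamma(b'),b-b'\rangle-C\sigma\delta M(b,b')-Cm\delta^2-C\delta .$$

By (4), (6), and (7), this implies

$$q\le C\big(\ell+\sqrt{q\log m}+\log m+\sigma q\big).$$

For small $\varepsilon_0$ we obtain $q\le C(\ell+\log m)$. Hence

$$\|y-y'\|\le r:=C\sigma(\ell+\log m)/m .$$

*5) Counting.* Define $\varepsilon$ by $1+\varepsilon=(1+2\mu r/\ell)^d$. Since

$$\frac{\mu r}{\ell}\le C\frac\mu m\big(\sigma+m^{-1/4}\log m\big),$$

we have $\varepsilon\le C\alpha\sigma+o(1)$ in case (i) and $\varepsilon=o(1)$ in case (ii).

Let $N(\eta)$ count the local minima of $g_0+\langle\eta,\cdot\rangle$ in $\mathcal O$. By Steps 3 and 4 and Proposition 6, $\mathbb E_UN(\xi+U)\le1+\varepsilon$ outside an event of probability $o(1)$. Therefore

$$\mathbb P\big(\mathcal E,\,N(\xi+U)\ge1\big)+\mathbb P\big(\mathcal E,\,N(\xi+U)\ge2\big)\le(1+\varepsilon)\mathbb P(\mathcal E)+o(1).$$

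By Step 2, we may replace $\xi+U$ by $\xi$ at a cost of $o(1)$. A global minimum exists, so Step 1 gives $\mathbb P(\mathcal E,\,N(\xi)\ge1)\ge\mathbb P(\mathcal E)-o(1)$. Hence

$$\mathbb P\big(\mathcal E,\,N(\xi)\ge2\big)\le\varepsilon+o(1).$$

Summing over the finitely many chambers and applying Step 1 and Proposition 2 completes the proof. ∎

For a fixed even $n$ and a small enough foreground, Theorems 1 and 2 identify the order of the critical resolution. The probability of a benign landscape tends to one when $m\sigma^2\to0$ and to zero when $m\sigma^2\to\infty$. For an empty scene with sufficiently weak noise, discarding a single frame in the second regime brings this probability back to $1-o(1)$.

## VII. An Example Video

The criteria of [1] assume equally many frames and pixels. One way proposed there to arrange this is to repeat the video. We show that the spurious minima survive this step.

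Fix an even $n\ge50$ and $\rho=1$. Take any $\sigma\le n^{-c}$ and $\alpha=n^{-c}\sigma$, where $c\ge c_0$ is as in Theorem 1. Use square frames whose side is a large multiple of $n$, with background brightness $1$. A square object of brightness $3/2$ and side $\lfloor\sqrt{\alpha m/n}\rfloor$ moves horizontally by its own width in each frame. It stays in view and visits at most $\alpha m$ pixels. Record $n$ frames, and repeat the recording $m/n$ times.

Without noise, some pixel is background in every frame and every pixel is background in some frame, so the background graph is connected. We have $\kappa=1$, and $\nu$ can be taken arbitrarily close to $1$ because no entry is darker than the background. The degrees are $\Delta_F=m/n$ and $\delta_B=m-m/n$. Condition (2) thus reduces to $n-1>48$, which holds.

Now let the recording be noisy. The $l_1$ loss of the repeated video is $\sum_tL(u,v^{(t)})$, with one illumination vector $v^{(t)}$ per repetition. If $(u,v)$ is a local minimum of $L$, then $(u,v,\dots,v)$ locally minimizes every summand, and its value is $(m/n)L(u,v)$. After rebalancing, each spurious minimum of the recording therefore gives one of the repeated video.

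By Theorem 1, the repeated video has at least $2^{n-1}-2n$ spurious local minima with probability tending to one as $m\to\infty$. For $n=50$ this is more than $5\times10^{14}$, however weak the noise is.

## VIII. Conclusions

We have shown that bounds on object size and occlusion time cannot, by themselves, guarantee a benign landscape for a noisy video. With an even number of frames, arbitrarily weak independent noise creates exponentially many spurious local minima once the resolution is large compared with $\sigma^{-2}$. With an odd number of frames, or below that resolution, the local minimum remains unique with probability close to one.

The exponent in Theorem 1 has not been optimized, and Theorem 2 holds the number of frames fixed. The landscape of a video with as many independently noisy frames as pixels remains open.
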